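# Deck-Independent Online Search for Two-Player Zero-Sum Card Games: A Tight Quasi-Polynomial Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In card games with large hands, such as Mahjong, even one information set is too large to enumerate. Safe subgame solving enumerates at least that much, while Opponent-Limited Subgame Solving can avoid enumeration by giving up its guarantee. In this paper, we determine what a guarantee costs. We consider two-player zero-sum games in which each player is dealt $m$ of $n$ cards, some cards remain undealt, and play continues on a tree of $B$ nodes with bounded payoffs. Let $\rho=m/(n-m)$. We give an online search with exploitability at most $\varepsilon$ that, for fixed $\rho$, examines $(B/\varepsilon)^{O(\log(B/\varepsilon))}$ deals, however large the deck and the hands are. It needs no blueprint and no opponent model. We also prove a matching lower bound. For fixed $\rho$, small $\varepsilon$, $n\ge1/\varepsilon$ and trees of at most $1/\varepsilon$ nodes, the optimal worst-case number of deals is
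$$\exp\Big(\Theta\Big(\frac{\ln^2(1/\varepsilon)}{\ln(1/\rho)}\Big)\Big),$$
with absolute constants. In this regime, no polynomial-size blueprint makes the search polynomial.

## 1. Introduction

Online search has been central to strong play in Imperfect Information Games (IIGs). Its cost is usually measured by the number of hidden states at the root of the subgame. Classical safe methods include a whole common-knowledge closure (Burch et al., 2014; Brown & Sandholm, 2017). Safe-1-KLSS (Liu et al., 2023) includes only the current information set (infoset). In a card game, both grow exponentially with the hand size, and an infoset of two-player Mahjong has about $10^{11}$ states.

Liu et al. (2023) therefore ask for a search whose size does not depend on any knowledge closure. Their method, OLSS-II, restricts the opponent to a few strategies. It improves a Mahjong agent, but it is not safe. This leaves a basic question: in games with large hands, how much search does it take to be provably hard to exploit?

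In this paper, we answer the question for games that begin with a deal from a shared deck. The hands may be a constant fraction of the deck, so they are strongly dependent through card removal. The rules may depend on the two hands arbitrarily. We call a search *$\varepsilon$-sound* if the strategy it plays has exploitability at most $\varepsilon$.

We first propose **Coalescent CFR**, which simulates a full run of Counterfactual Regret Minimization (CFR) starting from the player's own hand. Such a simulation normally branches at every level of "I think that you think". We let all hands share one random sample per iteration. The branches then merge after about $\ln n/\ln(1/\rho)$ levels, and the simulation remains exact.

We then remove the dependence on the deck. The player glues the cards into a few random packets, consistently with its own hand, and searches in the game played with packets. We prove that this loses little, even though the real opponent is not restricted to packets.

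Finally, we prove that the resulting cost is optimal up to a constant factor in the exponent. Let $K=\min\{n,1/\varepsilon\}$, and suppose that $1/\rho$, $1/(1-\rho)$ and $\ln(1/\varepsilon)$ are at most a small fixed power of $K$. For trees of at most $1/\varepsilon$ nodes, the optimal cost is
$$K^{\Theta(\ln(1/\varepsilon)/\ln(1/\rho))}.$$
The lower bound also applies to the product of the search cost and the number of bits prepared offline. It therefore covers stored opponent strategies and learned environmental models. Thus, once the deck is large, the cost depends on the ratio of hand to wall and not on the size of an infoset. Table 1 gives an overview.

| Algorithm | guarantee | root size, or deals examined |
|---|---|---|
| Common-knowledge solving | safe | $\binom nm\binom{n-m}m$ |
| Safe-1-KLSS | safe | $\binom{n-m}m$ |
| OLSS-II | none for few models | number of opponent models |
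| Coalescent CFR (ours) | $\varepsilon$-sound | $(n/\varepsilon)^{O(\log n)}$ in expectation |
| Packed Coalescent CFR (ours) | $\varepsilon$-sound | $\varepsilon^{-O(\log(1/\varepsilon))}$ |
| Lower bound, $n\ge 1/\varepsilon$ (ours) | $\varepsilon$-sound | $\varepsilon^{-\Omega(\log(1/\varepsilon))}$ |

Table 1: Overview of online search. Our bounds are shown for fixed $\rho$, small $\varepsilon$ and trees of at most $1/\varepsilon$ nodes. A safe method does not increase the exploitability of its blueprint, but it need not reach a small exploitability.

## 2. Notation

A *dealt game* has a deck $[n]=\{1,\dots,n\}$, a hand size $m\ge1$ and a *wall* of $w=n-2m\ge1$ cards. Chance draws a uniformly random pair $(X,Y)$ of disjoint $m$-subsets, called the *deal*. Player $P_1$ sees $X$ and player $P_2$ sees $Y$. We write
$$\rho=\frac{m}{n-m}\in(0,1)$$
for the probability that a card outside one hand lies in the other.

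Play continues on a fixed tree with $B\ge2$ nodes and perfect recall. An infoset of the game consists of a player's hand and an infoset of the tree. The legal actions may depend on the acting player's hand. The chance probabilities in the tree, and the payoffs to $P_1$, are arbitrary functions of the deal. Payoffs lie in $[-1,1]$, and the game is zero-sum. Later draws, discards and community cards are moves of the tree and count toward $B$.

Identical tiles can be given serial numbers. Given a player's tiles, their numbers are uniform and independent of the opponent's tile types. So each player can invent them, and the value of the game is unchanged.

We use the sequence form (von Stengel, 1996). A strategy $x$ of $P_1$ assigns to each hand a vector $x(X)$ with at most $B$ coordinates in $[0,1]$, and likewise for a strategy $y$ of $P_2$. The expected payoff is
$$u(x,y)=\mathbb E\,\langle x(X),M(X,Y)\,y(Y)\rangle ,$$
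where $M(X,Y)$ is the payoff matrix of the deal. By perfect recall, every coordinate of $M(X,Y)y(Y)$ and of $M(X,Y)^\top x(X)$ lies in $[-1,1]$. If $v$ is the value of the game, the *exploitability* of $x$ is $e(x)=v-\min_yu(x,y)$.

An *online search* for $P_1$ knows $n$, $m$, the tree and the legal actions. It sees its own hand and observations, and it has private random coins. A *query* names any deal and returns all chance probabilities and payoffs for that deal. The *cost* is the largest number of queries made in one play, summed over all decisions. Averaging over the coins gives the strategy that the search plays. The search is *$\varepsilon$-sound* on a class of games if this strategy has exploitability at most $\varepsilon$ in every game of the class. A *blueprint of $A$ bits* is an $A$-bit string that may depend arbitrarily on the game and is given to the search for free.

We use the regret bound of CFR in its form for arbitrary sequences of utility vectors (Zinkevich et al., 2007; Farina et al., 2019). Suppose a CFR learner for the hand $X$ plays $x_t(X)$ and then receives $g_t=M(X,Y_t)y_t(Y_t)$, for arbitrary $Y_t$ and $y_t$. After $T$ updates,
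$$\sum_{t\le T}\langle x(X)-x_t(X),g_t\rangle\le2B\sqrt T\quad\text{for every }x.\tag{1}$$
Indeed, the regret is at most the sum of the positive counterfactual regrets, and regret matching bounds each by $2\sqrt{T\cdot(\text{number of actions})}$. The same bound holds for $P_2$.

## 3. Previous Online Search

### 3.1. Subgame Solving

Resolving, Maxmargin solving and Reach-Maxmargin solving refine a blueprint safely on a common-knowledge closure (Burch et al., 2014; Moravcik et al., 2016; Brown & Sandholm, 2017). Knowledge-limited subgame solving keeps only the states within a few levels of knowledge (Zhang & Sandholm, 2021). Its unfrozen variant gives superhuman play in Fog of War chess, but has no general soundness guarantee (Zhang & Sandholm, 2025).

The closest work is that of Liu et al. (2023). Safe-1-KLSS restores safety at order one. OLSS-I and OLSS-II further restrict the opponent, and their safety proofs require all of its pure undominated strategies.

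### 3.2. Sampling-Based Search

For Markov decision processes, sparse sampling plans at a cost independent of the number of states (Kearns et al., 2002). Our upper bound is an analogue for dealt games.

In IIGs, Online Outcome Sampling converges to an equilibrium, but has no comparable size-independent bound (Lisý et al., 2015). Becker & Sunberg (2024) remove the direct dependence on the number of hidden states. Their bound still depends on the number of observations, which here includes all hands. Solinas et al. (2023) sample histories from the exponentially large public states of card games. Sokota et al. (2024) design searches that reproduce one update of a global learning algorithm. We share that viewpoint and reproduce an entire run.

Several of our tools come from other areas. Merging trajectories with shared randomness underlies coupling from the past (Propp & Wilson, 1996). Evaluating a global algorithm recursively from one input is standard in local algorithms (Nguyen & Onak, 2008). Grouping coordinates into random blocks appears in junta testing (Fischer et al., 2004). Our lower bound borrows the step-by-step checking of a circuit (Kitaev et al., 2002), the use of Hadamard matrices against classical queries (Aaronson, 2010), and the method of guessing advice across many instances (see Chung et al., 2020).

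## 4. Coalescent Search

In this section, we first explain why sampled CFR is expensive to simulate online. We then change the way it samples.

### 4.1. Revisiting Chance Sampling: Why is it Expensive Online?

Imagine a CFR learner for every hand of each player. In each iteration, every learner samples a compatible opposing hand and updates against that hand's current strategy. The number of iterations $T$ needed for a given accuracy does not depend on the number of hands.

Online, we need only the learner of our own hand. However, its update in iteration $t$ needs an opposing learner at time $t$, whose earlier updates need further learners. With independent samples, this recursion can visit exponentially many hands in $T$.

The regret analysis never uses independence between the samples of different hands. It needs only that each sample has the right distribution and is independent of earlier iterations. We use this freedom to make the branches of the recursion meet.

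### 4.2. Coalescent CFR: Sharing the Samples

**Coalescent CFR** draws independent sets $S_1,\dots,S_T\subseteq[n]$. Each set contains each card independently with probability $\rho$. Define
$$\phi_t(X)=S_t\setminus X .$$
A hand $X$ is *active* in iteration $t$ if $|\phi_t(X)|=m$. Each learner of an active hand updates against the opposing hand $\phi_t(X)$, and the other learners do nothing. This defines strategies $x_t$ and $y_t$ that depend only on $S_1,\dots,S_{t-1}$.

The search evaluates this process on demand. A *call* $(p,X,t)$ returns the state at time $t$ of the learner of player $p$ with hand $X$. Results are stored, so no call is evaluated twice.

1. If $t=1$, return the initial state.
2. Otherwise, obtain the state from the call $(p,X,t-1)$.
3. If $X$ is active in iteration $t-1$, call $(3-p,\phi_{t-1}(X),t-1)$, query the deal formed by the two hands, and make one CFR update.

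On receiving its hand $X$, player $P_1$ calls $(1,X,T)$. It then plays $\frac1T\sum_tx_t(X)$ for the rest of the game.

The key property is that a card outside $S_t$ is outside $\phi_t(X)$ for every $X$. Hence a composition of several maps $\phi_t$ depends on its input only through the cards that lie in all the sets used. After about $\ln n/\ln(1/\rho)$ maps, almost no such card is left.

**Theorem 4.1.** *In any dealt game, Coalescent CFR with $T$ iterations has exploitability at most $11Bm^{1/4}/\sqrt T$. For every hand, the expected number of calls, and hence of queries, is at most*
$$6(T+1)^{\tau+1},\qquad\text{where }\tau=\lceil\ln n/\ln(1/\rho)\rceil .$$

The proof is given in Appendix A.1. For example, $\tau=3$ for 13-tile hands from 72 tiles. Unlike knowledge-limited solving, the search discards no order of knowledge. The higher orders return to hands that have already been computed.

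## 5. Deck-Independent Search

The exponent in Theorem 4.1 still grows with the deck. In this section, we first shrink the deck and then combine the two steps.

### 5.1. Packing the Deck

Fix an integer $\ell\ge2$, and set
$$b=\max\{1,\lfloor\min(m,w)/\ell^3\rfloor\},\quad m'=\lfloor m/b\rfloor,\quad w'=\lfloor w/b\rfloor,\quad n'=2m'+w'.$$
A *frame* $\Omega$ is an ordered partition of the deck into $n'$ packets of $b$ cards and three remainders. The remainders $R_1$ and $R_2$ have $m-bm'$ cards each, and $R_0$ has $w-bw'$ cards.

The *packed game* $G_\Omega$ deals $m'$ packets to each player. It is played as the original game in which player $p$ holds its packets together with $R_p$. It is a dealt game with parameters $n'$ and $m'$, and a query to it is one query to the original game.

Draw $\Omega$ uniformly, and then draw a packed deal $(X',Y')$. By symmetry, the resulting deal $(X,Y)$ is uniform. Given its real hand $X$, player $P_1$ samples $(\Omega,X')$ from the conditional distribution. To do so, it partitions its own cards and the unseen cards uniformly, and numbers the packets at random. It then plays the real game as it would play $X'$ in $G_\Omega$.

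**Theorem 5.1.** *For each frame $\Omega$, let $x^\Omega$ have exploitability at most $\delta$ in $G_\Omega$. Then the strategy $\bar x(X)=\mathbb E[x^\Omega(X')\mid X]$ has exploitability at most $\delta+2B\sqrt{3/\ell}$ in the original game.*

The proof is given in Appendix A.2. The real opposing hand is usually not a union of packets. However, we show that a random frame changes the conditional mean of any fixed function of that hand very little. This suffices because the opponent does not see the frame.

### 5.2. Packed Coalescent CFR

**Packed Coalescent CFR** samples a frame, runs Coalescent CFR in the packed game, and stops early if the run is unusually long.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $\Gamma=B/(\varepsilon(1-\rho))$. Packed Coalescent CFR is $\varepsilon$-sound on all dealt games, uses no blueprint, and has cost at most*
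$$\Gamma^{\,C\left(1+\frac{\ln\min\{n,\Gamma\}}{\ln(1/\rho)}\right)}.$$
*Its number of arithmetic operations is at most this bound times a polynomial in $n$ and $\Gamma$.*

The proof is given in Appendix A.3. For fixed $\rho$, the cost is quasi-polynomial in $B/\varepsilon$, uniformly over all decks. If $\rho\le\Gamma^{-c}$ for a fixed $c>0$, the cost is polynomial.

The theorem also gives an approximately safe way to refine a blueprint.

**Corollary 5.3.** *Let $\sigma_1$ be a strategy of $P_1$ that the search can evaluate, and let $\mathcal S$ be any set of $P_1$'s infosets of the tree. At the cost in Theorem 5.2, a search can follow $\sigma_1$ outside $\mathcal S$ and come within $\varepsilon$ of the least exploitability among all strategies that do so. In particular, its exploitability is at most $e(\sigma_1)+\varepsilon$.*

To see this, turn $P_1$'s nodes outside $\mathcal S$ into chance nodes that follow $\sigma_1$. The result is a dealt game, to which Theorem 5.2 applies.

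## 6. Lower Bound and Hard Games

In this section, we show that the exponent in Theorem 5.2 has the right order.

### 6.1. The Lower Bound

**Theorem 6.1.** *Let $0<\varepsilon<1$ and $K=\min\{n,1/\varepsilon\}$, and suppose that*
$$\max\Big\{\frac1\rho,\ \frac1{1-\rho},\ \ln\frac1\varepsilon\Big\}\le K^{1/1000}.\tag{2}$$
*There is a family of dealt games with parameters $n$ and $m$, on one tree of at most $1/\varepsilon$ nodes in which each player moves once, with the following property. If a search with cost $Q\ge1$ and a blueprint of $A\ge1$ bits is $\varepsilon$-sound on the family, then*
$$AQ\ge\exp\Big(\frac{\ln K\,\ln(1/\varepsilon)}{1000\ln(1/\rho)}\Big).$$

The proof is given in Appendix A.4. The search may be adaptive and may compute for an unlimited time.

**Corollary 6.2.** *Under (2), the least cost of an $\varepsilon$-sound search without a blueprint, over dealt games with parameters $n$ and $m$ and at most $1/\varepsilon$ tree nodes, is*
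$$K^{\Theta(\ln(1/\varepsilon)/\ln(1/\rho))}.$$
*The implied constants are absolute.*

The lower bound is Theorem 6.1 with $A=1$. For the upper bound, apply Theorem 5.2 with $\Gamma\le\varepsilon^{-3}$, $\min\{n,\Gamma\}\le K^3$ and $\ln K\ge1000\ln(1/\rho)$. For fixed $\rho$ and $n\ge1/\varepsilon$, condition (2) holds for all sufficiently small $\varepsilon$. This gives the formula in the abstract.

### 6.2. The Hard Games

Let $D$ be the largest power of two that is at most $K^{1/10}$, and set
$$L=\Big\lfloor\frac{\ln(1/\varepsilon)}{20\ln(1/\rho)}\Big\rfloor,\quad N=D^{2L},\quad q=\frac{2m(n-m)}{n^2},\quad R=\frac{320LD}{q(1-\rho)^2\rho^{2L}}.$$
Choose $2LD$ disjoint ordered pairs of cards, indexed by $(g,i)\in[2L]\times[D]$. For a hand $X$, let $X_{g,i}$ be $1$ if $X$ contains only the first card of the pair, $-1$ if it contains only the second, and $0$ otherwise. We say that $X$ *splits* the pair if $X_{g,i}\ne0$. For $s\in[D]^{2L}$, define
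$$\chi_s(X)=\prod_{g=1}^{2L}X_{g,s_g},\qquad\kappa=\mathbb E\,\chi_s(X)^2.$$
The number $\kappa$ does not depend on $s$. Write $\chi(X)=(\chi_s(X))_s\in\mathbb R^N$.

Let $H$ be a $D\times D$ Hadamard matrix, so its entries are $\pm1$ and $HH^\top=DI$. For $r\in[L]$, let $U_r$ be the diagonal map on $\mathbb R^N$ that multiplies coordinate $s$ by $H_{s_{2r-1},s_{2r}}$. For $\xi\in\mathbb R^N$ and $0\le r\le L$, define
$$f_r(X)=\frac{\langle\xi,\,U_r\cdots U_1\chi(X)\rangle}{\sqrt{\kappa N}} .$$
Let $\operatorname{clip}$ denote truncation to $[-1,1]$. After the deal, the game $G_\xi$ proceeds as follows.

1. Chance draws a *test* $(r,i,j)\in[L]\times[D]^2$ and a *level* $c\in\{r-1,r\}$ uniformly. Player $P_1$ sees only the level, and $P_2$ sees only the test.
2. The players simultaneously choose $\alpha,\beta\in\{-1,1\}$. If $c=0$, then $\alpha$ is replaced by $\operatorname{clip}(f_0(X)/R)$.
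3. Let $E_{rij}(Y)$ be $1$ if $Y$ contains no card of the pairs $(2r-1,i)$ and $(2r,j)$, and $0$ otherwise. The payoff to $P_1$ is
$$\alpha\beta\,X_{2r-1,i}X_{2r,j}\,E_{rij}(Y)\cdot\begin{cases}-1&\text{if }c=r,\\ H_{ij}&\text{if }c=r-1.\end{cases}$$

The tests force $P_1$'s mean action at level $r$ to track $f_r/R$. Card removal lets $P_2$ detect a discrepancy of degree $2L$ with strength about $\rho^{2L}$, which is still polynomial in $\varepsilon$.

On the other hand, a query reveals only $f_0$ at one hand. If $\xi$ is viewed as a matrix, this is its inner product with a matrix of rank at most one. The value $f_L(X)$ is its inner product with a matrix that is far from every matrix of low rank. Predicting it takes $D^{\Omega(L)}$ queries.

## 7. Conclusions and Future Work

For two-player zero-sum dealt games, we gave a sound online search whose cost is bounded independently of the deck for each fixed $\rho$. Under condition (2), and for trees of at most $1/\varepsilon$ nodes, its exponent is optimal up to a constant factor. In that regime, polynomial precomputation cannot make the cost polynomial.

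These are complexity results, and we report no experiments. The constants are far from practical. The tree that follows a Mahjong deal is itself very large, and it enters our bound through $B$. The lower bound concerns worst-case rules and does not apply to Mahjong in particular. Also, Corollary 5.3 gives safety only up to $\varepsilon$.

Two questions remain open: 1) can the dependence on $B$ be reduced when $B$ is much larger than $1/\varepsilon$? 2) does the lower bound hold for trees of constant size?

## A. Proofs

### A.1. Proof for Theorem 4.1

*Proof.* **Exploitability.** For any hand $X$, the size of $\phi_t(X)$ is binomial with mean $m$, mode $m$ and variance at most $m$. By Chebyshev's inequality, at least $3/4$ of its mass lies on at most $5\sqrt m$ integers. So every hand is active with the same probability
$$p_0\ge\frac1{7\sqrt m}.$$
Given that $X$ is active, $\phi_t(X)$ is uniform among the hands disjoint from $X$. Moreover, $S_t$ is independent of $(x_t,y_t)$.

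Fix a strategy $x$. Apply (1) to the active iterations of the learner of $X$, and take expectations over the sets $S_t$ and a uniform $X$. By Jensen's inequality,
$$p_0\sum_t\mathbb E\,[u(x,y_t)-u(x_t,y_t)]\le2B\sqrt{p_0T}.$$
In the same way, for every fixed $y$,
$$p_0\sum_t\mathbb E\,[u(x_t,y_t)-u(x_t,y)]\le2B\sqrt{p_0T}.$$
The search plays $\bar x=\frac1T\sum_t\mathbb E x_t$. Define $\bar y$ similarly. Adding the two inequalities gives
$$u(x,\bar y)-u(\bar x,y)\le\frac{4B}{\sqrt{p_0T}}\le\frac{11Bm^{1/4}}{\sqrt T}.$$
Since $v\le\max_xu(x,\bar y)$, this bounds $e(\bar x)$.

**Cost.** Regard each $\phi_t$ as a map on all subsets of the deck. Every hand in a call has the form $\phi_{t_j}\circ\dots\circ\phi_{t_1}(X)$, with $T\ge t_1>\dots>t_j\ge1$ and $j\ge0$. There are $\sum_{j<\tau}\binom Tj$ such sequences of length less than $\tau$.

A hand reached by any other sequence lies in the image of the composition of its last $\tau$ maps. Let $F\subseteq[T]$ be the set of their indices. Each map acts separately on each card, and it erases the status of every card outside its set $S_t$. So the image has at most $2^{|\bigcap_{t\in F}S_t|}$ elements. For a fixed $F$ of size $\tau$,
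$$\mathbb E\,2^{|\bigcap_{t\in F}S_t|}=(1+\rho^\tau)^n\le(1+1/n)^n<3 .$$
The expected number of distinct hands is therefore at most $3\sum_{j\le\tau}\binom Tj\le3(T+1)^\tau$. Each hand occurs in at most $2T$ calls, and each call makes at most one query. □

### A.2. Proof for Theorem 5.1

Write $Z=(\Omega,X')$, and note that $Z$ determines $X$.

**Lemma A.1.** *Condition on $X$. For every real function $\varphi$ of the opposing hand,*
$$\operatorname{Var}\big(\mathbb E[\varphi(Y)\mid Z]\big)\le\frac3\ell\operatorname{Var}\big(\varphi(Y)\big).$$

*Proof.* If $b=1$, the frame is only an ordering of the deck, and the left side is zero. So assume $b\ge2$. Then $b/m$ and $b/w$ are at most $\ell^{-3}$, and $m',w'\ge\ell^3$.

Consider the self-adjoint operator $\mathcal K\varphi=\mathbb E\big[\mathbb E[\varphi(Y)\mid Z]\mid Y\big]$. It commutes with permutations of the $m+w$ unseen cards.

We use the standard decomposition of the functions on $m$-subsets of these cards (see Filmus, 2016). They form an orthogonal sum $V_0\oplus\dots\oplus V_{\min(m,w)}$ of pairwise non-isomorphic irreducible representations. The space $V_0$ consists of the constants. For any $2d$ distinct cards, $V_d$ contains
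$$\psi(Y)=\prod_{i=1}^d\big(\mathbf 1[a_i\in Y]-\mathbf 1[a'_i\in Y]\big).$$
By Schur's lemma, $\mathcal K$ acts on $V_d$ as a scalar $\lambda_d$. It suffices to prove $\lambda_d\le3/\ell$ for $d\ge1$. Put $\gamma(Z)=\mathbb E[\psi(Y)\mid Z]$. Since $\psi$ takes values in $\{-1,0,1\}$,
$$\lambda_d=\frac{\mathbb E[\psi(Y)\gamma(Z)]}{\mathbb E[\psi(Y)^2]}\le\mathbb E\big[\,|\gamma(Z)|\ \big|\ \psi(Y)\ne0\big].\tag{3}$$

Let $d'=\min(d,\ell)$. Call the frame *good* if the cards of the first $d'$ pairs lie in $2d'$ distinct packets.

Condition on any $Y$ with $\psi(Y)\ne0$. Then $d'$ of these cards lie in $Y$ and $d'$ lie in the wall, and the frame partitions each of those two sets uniformly. A given card falls in a remainder with probability at most $\ell^{-3}$. Two given cards share a packet with probability at most $\ell^{-3}$. Hence the frame fails to be good with probability at most
$$2\Big(d'+\binom{d'}2\Big)\ell^{-3}\le\frac2\ell .$$

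Now fix $Z$ with a good frame. There are two cases.

- If $d\le\ell$, exchange the packets containing $a_1$ and $a'_1$. This preserves the conditional law of $Y$ and changes the sign of $\psi$. So $\gamma(Z)=0$.
- If $d>\ell$, then $\psi(Y)\ne0$ requires $P_2$ to receive exactly one packet from each of $\ell$ disjoint pairs of packets. Reveal these pairs in turn. When $k$ packets remain, of which $k_2$ go to $P_2$, the next pair is split with probability $2k_2(k-k_2)/(k(k-1))$. This is at most $2/3$, because $k\ge2\ell^3-2\ell\ge4$. So $|\gamma(Z)|\le(2/3)^\ell\le1/\ell$.

Since $|\gamma|\le1$ always, (3) gives $\lambda_d\le3/\ell$. □

*Proof of Theorem 5.1.* Let $u_\Omega$ and $v_\Omega$ be the payoff and value of $G_\Omega$. Fix a strategy $y$ of the original game. It restricts to a strategy of each $G_\Omega$. With $g=M(X,Y)y(Y)$, we have
$$u(\bar x,y)=\mathbb E\,\langle x^\Omega(X'),\mathbb E[g\mid X]\rangle,\qquad \mathbb E\,u_\Omega(x^\Omega,y)=\mathbb E\,\langle x^\Omega(X'),\mathbb E[g\mid Z]\rangle .$$
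The vector $g$ has at most $B$ coordinates, each in $[-1,1]$. By Lemma A.1 and the Cauchy–Schwarz inequality, the two quantities differ by at most $B\sqrt{3/\ell}$. Therefore
$$u(\bar x,y)\ge\mathbb E\,v_\Omega-\delta-B\sqrt{3/\ell}.$$
Apply the same argument to optimal strategies of $P_2$ in the packed games. This gives $v\le\mathbb E\,v_\Omega+B\sqrt{3/\ell}$. The two inequalities prove the theorem. □

### A.3. Proof for Theorem 5.2

*Proof.* Take $\ell=\lceil108B^2/\varepsilon^2\rceil$, so that $2B\sqrt{3/\ell}\le\varepsilon/3$. In the packed game, use $T=\lceil(33B/\varepsilon)^2\sqrt{m'}\rceil$ iterations. Let $\rho'$ and $\tau'$ be the parameters of that game.

If the run would exceed $(36/\varepsilon)(T+1)^{\tau'+1}$ calls, stop and play an arbitrary legal strategy. By Theorem 4.1 and Markov's inequality, this happens with probability at most $\varepsilon/6$ for each hand. It changes any expected payoff by at most $\varepsilon/3$. The exploitability in each $G_\Omega$ is thus at most $2\varepsilon/3$, and Theorem 5.1 gives $\varepsilon$-soundness.

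For the cost, note that $b\ge\min(m,w)/(2\ell^3)$ and $m/w\le1/(1-\rho)$. Hence
$$m'\le\frac{2\ell^3}{1-\rho}\le\Gamma^{O(1)},\qquad T\le\Gamma^{O(1)}.$$
Also $w'\ge w/(2b)$ and $m'\le m/b$. By concavity of the logarithm,
$$\ln\frac1{\rho'}=\ln\Big(1+\frac{w'}{m'}\Big)\ge\ln\Big(1+\frac w{2m}\Big)\ge\frac12\ln\frac1\rho .$$
Finally, $n'\le2m'/\rho'$ and $2m'\le n$. Therefore
$$\tau'\le2+\frac{2\ln(2m')}{\ln(1/\rho)}=O\Big(1+\frac{\ln\min\{n,\Gamma\}}{\ln(1/\rho)}\Big).$$
This gives the stated cost. Sampling the frame and the sets, and processing each call, take a number of operations polynomial in $n$ and $\Gamma$. □

### A.4. Proof for Theorem 6.1

*Proof.* Draw $\xi$ from the standard Gaussian distribution on $\mathbb R^N$. We show that sound play in $G_\xi$ must correlate with $f_L$, and then that a cheap search cannot.

**Step 1: parameters.** Condition (2) implies $K\ge2^{1000}$ and $\ln(1/\rho)\le(\ln K)/1000$. Together with $\ln(1/\rho)\ge1-\rho$, it gives
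$$\frac{\ln(1/\varepsilon)}{21\ln(1/\rho)}\le L\le K^{0.002},\qquad\rho^{-2L}\le\varepsilon^{-0.1}.$$
We have $q=2\rho/(1+\rho)^2\ge\rho/2$. We also have $m\ge n\rho/2$ and $w\ge n(1-\rho)/2$. It follows that
$$\min(m,w)\ge64L^2,\qquad qD\ge q^2D\ge K^{0.09}\ge2L,\qquad320\le R\le640\,\varepsilon^{-0.205}\le\varepsilon^{-1/4}.\tag{4}$$
The construction uses $4LD\le n$ cards and $1+14LD^2\le1/\varepsilon$ nodes.

**Step 2: moments.** Falling factorials satisfy $k^i(1-i^2/(2k))\le(k)_i\le k^i$. So, by (4), the probability that at most $8L$ given cards lie in prescribed places is within a factor of two of its value under independent placement.

In particular, let $\kappa_j$ be the probability that a hand splits $j$ given pairs. Then $\kappa=\kappa_{2L}$ and
$$q^j/2\le\kappa_j\le2q^j\qquad(j\le4L).$$
Next, fix $X$ and $2L$ cards outside it. Let $\theta$ be the probability that $Y$ contains the first $2L-2$ of these cards and neither of the last two. Then
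$$\theta\ge\rho^{2L}(1-\rho)^2/2,\qquad\text{so}\qquad\frac{4LD}{q\theta}\le\frac R{40}.\tag{5}$$

Exchanging the two cards of a pair preserves the law of $X$. Hence the functions $\chi_s/\sqrt\kappa$ are orthonormal. With $\operatorname{dist}$ denoting Hamming distance,
$$\mathbb E\|\chi(X)\|^4=\sum_{s,s'}\kappa_{2L+\operatorname{dist}(s,s')}\le2q^{2L}N(1+qD)^{2L}\le22(\kappa N)^2 .$$
The last step uses $(1+1/(qD))^{2L}\le2.72$ and $q^{2L}\le2\kappa$.

Given $X$, each $f_r(X)$ is a centered Gaussian with variance $\|\chi(X)\|^2/(\kappa N)$. So $\mathbb E f_r^4\le66$. Define $x^*_r=\operatorname{clip}(f_r/R)$. Both $|t-\operatorname{clip}t|$ and its square are at most $t^4$. Therefore, averaging over $\xi$ and $X$,
$$\mathbb E\,|x^*_r-f_r/R|\le66/R^4,\qquad\mathbb E\,|x^*_r-f_r/R|^2\le66/R^4 .\tag{6}$$

**Step 3: a sound strategy has small loss.** A strategy of $P_1$ is described by its mean actions $x_r(X)\in[-1,1]$ at the levels $r=1,\dots,L$. Put $x_0=x_0^*$, and define
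$$h_{rij}(Y)=E_{rij}(Y)\;\mathbb E\big[(x_r(X)-H_{ij}x_{r-1}(X))\,X_{2r-1,i}X_{2r,j}\ \big|\ Y\big].$$
Player $P_2$ chooses a sign separately for each hand and test. Thus
$$\operatorname{loss}(x):=-\min_yu(x,y)=\frac1{2LD^2}\sum_{r,i,j}\mathbb E_Y|h_{rij}(Y)| .\tag{7}$$

We claim that $h_{rij}$ vanishes when $(f_r,f_{r-1})$ is substituted for $(x_r,x_{r-1})$. The function $f_r-H_{ij}f_{r-1}$ is a combination of those $\chi_s$ with $(s_{2r-1},s_{2r})\ne(i,j)$. Each such $\chi_s$ omits one of the two tested pairs. So $\chi_sX_{2r-1,i}X_{2r,j}$ changes sign when the cards of that pair are exchanged. If $E_{rij}(Y)=1$, this exchange preserves the law of $X$ given $Y$. The claim follows.

By linearity and (6), $\mathbb E_\xi\operatorname{loss}(x^*)\le66/R^4$. From now on, let $x$ be the strategy that the $\varepsilon$-sound search plays in $G_\xi$. Then $\operatorname{loss}(x)\le\operatorname{loss}(x^*)+\varepsilon$, and (4) gives
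$$\mathbb E_\xi\operatorname{loss}(x)\le67/R^4.\tag{8}$$

**Step 4: small loss forces correlation.** Define $\hat x_r\in\mathbb R^N$ by $\hat x_r(s)=\mathbb E_X[x_r\chi_s]/\sqrt\kappa$. Fix a test $(r,i,j)$. For each $s$ with $(s_{2r-1},s_{2r})=(i,j)$, put
$$\psi_s(Y)=E_{rij}(Y)\prod_{g\ne2r-1,\,2r}Y_{g,s_g}.$$
These functions are orthogonal, by the same exchange of cards. They satisfy $\mathbb E\psi_s^2\le\kappa_{2L-2}\le4\kappa/q^2$. Moreover,
$$X_{2r-1,i}X_{2r,j}\;\mathbb E[\psi_s(Y)\mid X]=\theta\,\chi_s(X).\tag{9}$$
To verify (9), consider three cases.

- If $X$ does not split one of the two tested pairs, both sides are zero.
- Suppose $X$ does not split another pair used by $s$. If $X$ holds both of its cards, then $\psi_s(Y)=0$. If it holds neither, the conditional mean is zero by symmetry.
- Suppose $X$ splits all $2L$ pairs. Then $\psi_s(Y)\ne0$ exactly when $Y$ holds the remaining card of each untested pair and of neither tested pair. This has probability $\theta$. On this event, $Y_{g,s_g}=-X_{g,s_g}$ for the $2L-2$ untested pairs, and these signs cancel.

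Equation (9) gives
$$\mathbb E_Y[h_{rij}\psi_s]=\theta\sqrt\kappa\,(\hat x_r-U_r\hat x_{r-1})(s).$$
By Bessel's inequality and $|h_{rij}|\le2$,
$$\sum_{s:\,(s_{2r-1},s_{2r})=(i,j)}(\hat x_r-U_r\hat x_{r-1})(s)^2\le\frac4{(q\theta)^2}\,\mathbb E_Yh_{rij}^2\le\frac8{(q\theta)^2}\,\mathbb E_Y|h_{rij}| .$$
Let $U=U_L\cdots U_1$. Each $U_r$ is an isometry. Summing over all tests and using (7) and (5), we obtain
$$\|\hat x_L-U\hat x_0\|^2\le L\sum_r\|\hat x_r-U_r\hat x_{r-1}\|^2\le\frac{16L^2D^2}{(q\theta)^2}\operatorname{loss}(x)\le\Big(\frac R{40}\Big)^2\operatorname{loss}(x).$$

The coefficient vector of $f_0$ in the orthonormal family is $\xi/\sqrt N$. By Bessel's inequality and (6), $\mathbb E_\xi\|\hat x_0-\xi/(R\sqrt N)\|^2\le66/R^4$. Combining this with (8) and $R\ge320$ gives
$$\Big(\mathbb E_\xi\Big\|\hat x_L-\frac{U\xi}{R\sqrt N}\Big\|^2\Big)^{1/2}\le\frac{\sqrt{67}}{40R}+\frac{\sqrt{66}}{R^2}\le\frac1{2R}.$$
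Since $\mathbb E\|\xi\|^2=N$, the Cauchy–Schwarz inequality yields
$$\mathbb E_{\xi,X}[x_L(X)f_L(X)]=\mathbb E_\xi\Big\langle\hat x_L,\frac{U\xi}{\sqrt N}\Big\rangle\ge\frac1{2R}.\tag{10}$$

**Step 5: queries have low rank.** Identify $\mathbb R^N$ with the $D^L\times D^L$ matrices. Rows are indexed by $(s_1,s_3,\dots)$ and columns by $(s_2,s_4,\dots)$. Write $X_g=(X_{g,i})_i$.

The answer to a query $(X,Y)$ depends on $\xi$ only through $\langle\xi,\chi(X)\rangle$. We may give this number to the search. The matrix
$$\chi(X)=\bigotimes_{r=1}^LX_{2r-1}X_{2r}^\top$$
has rank at most one. In contrast, $f_L(X)=\langle\xi,W(X)\rangle$, where
$$W(X)=\frac1{\sqrt{\kappa N}}\bigotimes_{r=1}^L\operatorname{diag}(X_{2r-1})\,H\,\operatorname{diag}(X_{2r}).$$
Since $\|H\|_{\rm op}=\sqrt D$, we have
$$\|W(X)\|_{\rm op}\le\mu:=(\kappa D^L)^{-1/2}\le\sqrt2\,(q^2D)^{-L/2}.\tag{11}$$
By orthonormality, the vector $W(X)\in\mathbb R^N$ has second-moment matrix $I/N$.

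**Step 6: a cheap search cannot correlate.** We prove that
$$AQ\ge\frac{(q^2D)^{L/2}}{(10R)^3}.\tag{12}$$
Let $\nu=\lceil64AR^2\rceil$, so $\nu\le65AR^2$. If $\nu>\sqrt N=D^L$, then (12) is immediate. So assume $\nu\le\sqrt N$.

Draw independent uniform hands $X^1,\dots,X^\nu$ and independent coins for $\nu$ runs of the search. For each string $\omega\in\{0,1\}^A$, perform these runs at level $L$ with $\omega$ as the blueprint. Cut off any run that would exceed $Q$ queries, and let it choose $1$. Let $\alpha_k^\omega$ be the action in run $k$, and set
$$W_\omega=\sum_{k=1}^\nu\alpha^\omega_kW(X^k).$$
One of the strings is the true blueprint of $G_\xi$. Therefore
$$\nu\,\mathbb E[x_Lf_L]\le\mathbb E\max_\omega\langle\xi,W_\omega\rangle .\tag{13}$$

Condition on the hands and the coins. For a fixed $\omega$, the runs make at most $\nu Q$ adaptive linear measurements of $\xi$. Let $\Pi_\omega$ be the orthogonal projection onto the span of the measured matrices. Orthogonalizing the measurements in order gives two facts:

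- The norm $\|\Pi_\omega\xi\|$ is stochastically dominated by the norm of a standard Gaussian vector in dimension $\nu Q$.
- Given the answers, $(I-\Pi_\omega)\xi$ is a standard Gaussian vector in the orthogonal complement, and $W_\omega$ is determined.

We also use two standard inequalities (Boucheron et al., 2013). First, the norm of a standard Gaussian vector, minus its mean, is subgaussian with variance proxy $1$. Second, if $2^A$ variables each have moment generating function at most $\exp(t^2\sigma^2/2)$ for $t>0$, then their expected maximum is at most $\sigma\sqrt{2A}$. Independence is not required.

Every matrix in the range of $\Pi_\omega$ has rank at most $\nu Q$. Its nuclear norm is thus at most $\sqrt{\nu Q}$ times its Frobenius norm. By (11), $\|\Pi_\omega W_\omega\|\le\nu\mu\sqrt{\nu Q}$. Hence
$$\mathbb E\max_\omega\langle\Pi_\omega\xi,W_\omega\rangle\le\nu\mu\sqrt{\nu Q}\,\big(\sqrt{\nu Q}+\sqrt{2A}\big)\le2\mu\nu^2Q .$$

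Given the answers, the remaining part $\langle(I-\Pi_\omega)\xi,W_\omega\rangle$ is a centered Gaussian. Its variance is at most
$$\sigma^2:=\sum_{k,k'}\big|\langle W(X^k),W(X^{k'})\rangle\big|,$$
which depends only on the hands. So its expected maximum over $\omega$ is at most $\sigma\sqrt{2A}$.

Now average over the hands. The second-moment matrix $I/N$ gives $\mathbb E\sigma^2\le\nu+\nu^2/\sqrt N\le2\nu$. Combining these bounds with (10) and (13), we get
$$\frac1{2R}\le2\mu\nu Q+2\sqrt{A/\nu}\le130\,\mu R^2AQ+\frac1{4R}.$$
Thus $AQ\ge1/(520\mu R^3)$, and (12) follows from (11).

**Step 7: conclusion.** Let $\Psi=\ln K\,\ln(1/\varepsilon)/\ln(1/\rho)$. By Step 1, $\Psi\ge1000\ln(1/\varepsilon)$ and $(10R)^3\le1/\varepsilon$. Substituting (4) into (12) gives
$$\ln(AQ)\ge0.045\,L\ln K-\ln\frac1\varepsilon\ge\Big(\frac{0.045}{21}-\frac1{1000}\Big)\Psi\ge\frac\Psi{1000}.\qquad\square$$
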